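\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf The Exact Time for a Reversible Vehicle to Escape from a Slower Circular Detection Region}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A vehicle that cannot slip sideways tries to leave a circular detection region as early as possible. The region is slower, but it can move in any direction. For a Differential Drive Robot (DDR), Ruiz derived strategies for this game from necessary conditions. We solve the game for every vehicle whose linear and angular velocities range over a compact set, provided that it can turn, that each control can be reversed, and that its top speed is available in a straight line. The DDR and the Reeds--Shepp car are two members of this class. For every speed ratio below one, every radius and every initial state, we express the value as an explicit minimization over two angles, and we prove the optimality of an open-loop maneuver for the vehicle and of a feedback law for the region. For left-right symmetric vehicles in the class, the same formula holds in any dimension. We also show that, for speed ratios near one, the underlying geometric description of the value fails for left-right symmetric vehicles with polygonal control sets that are slower in reverse, and for a DDR facing two regions.
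\end{abstract}

\section{INTRODUCTION}

An aerial vehicle with a downward-facing sensor observes a disc on the ground. A faster ground robot will eventually leave that disc, and both sides need to know when. The answer depends on how the robot trades speed for turning. A Differential Drive Robot (DDR) must slow down to turn, a car must move to turn, and either may be further limited by power or traction. In this work, we treat these models together as one zero-sum game in which the robot's control set is a parameter. We assume that every control can be reversed and that the top speed is available in a straight line. We prove that the optimal escape time is the first instant at which the robot can reach a point that no motion of the sensor could cover by then. We compute that instant and give strategies that enforce it from both sides.

\section{RELATED WORK}

Surveillance games with a turn-limited pursuer and an agile evader have a long history \cite{LEWIN-75}, and recent versions use a DDR or a Reeds--Shepp car as the pursuer \cite{SAAVEDRA-24,RUIZ-26}. Here the evader is the constrained player. We next review the results closest to ours.

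Our starting point is the game of Ruiz \cite{RUIZ-25}, in which a DDR escapes from a slower omnidirectional disc. Using Isaacs' retro-time integration \cite{ISAACS-65}, he finds plays made of a rotation in place and a translation, together with a Transition Surface and a Dispersal Surface. That construction is specific to the DDR and rests on necessary conditions. It does not verify that the pursuer keeps the evader in range against arbitrary deviations, and on the Dispersal Surface it leaves each player's choice dependent on the other's. We prove that his plays are optimal, as a special case of a theorem for all reversible vehicles.

Braun, Molloy and Shames \cite{BRAUN-24} solve the game for a Dubins evader, which cannot reverse. With Coutinho \cite{BRAUN-26}, they describe that solution through an expanding disc when the evader is at least twice as fast, and they obtain partial results for two pursuers. Rubio and Ruiz \cite{RUBIO-26} consider two pursuers and an omnidirectional evader. They prove that the value is the first time at which the evader can leave both expanded discs. None of these results covers a reversible nonholonomic evader.

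Comparing reachable sets and steering toward an extremal point is Krasovskii's method of extremal aiming \cite{KRASOVSKII-88}. In general it gives only a bound, which becomes exact under regularity conditions such as uniqueness of the extremal direction. Our task is to establish exactness for a whole class of vehicles, although uniqueness fails on a line and the range constraint must hold at all times. For the DDR and the car, our maneuvers consist of known time-optimal primitives \cite{BALKCOM-02,REEDS-90}. For general control sets we describe them through the polar set, as is done for extremals in \cite{ARDENTOV-20}.

This paper contributes 1) the value and optimal strategies at every state for every reversible vehicle (Theorem~\ref{thm:main}), with extensions to higher dimensions for left-right symmetric vehicles and to a delayed pursuer for interior states; 2) an exact criterion for the optimality of a straight escape (Proposition~\ref{prop:straight}); and 3) two results showing that, for speed ratios near one, the geometric description of the value can fail without reversibility or with a second pursuer (Theorem~\ref{thm:converse} and Proposition~\ref{prop:two}).

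\section{PROBLEM FORMULATION}

The {\em evader} has position $e\in\mathbb{R}^2$ and unit heading $h$. Let $k$ be $h$ rotated counterclockwise by $\pi/2$. The {\em pursuer} is the center $p$ of a detection disc of radius $r>0$. We take the evader's top speed as the unit of speed. In the {\em realistic space}, the players move according to
\begin{equation}
\label{eq:real}
\dot e=vh,\quad \dot h=\omega k,\quad (v,\omega)\in U,\qquad |\dot p|\le\mu,
\end{equation}
with measurable controls and $0\le\mu<1$.

We call the vehicle {\em reversible} if $U$ is compact, contains a point with $\omega\ne0$, and satisfies
\begin{equation}
\label{eq:rev}
U=-U,\qquad (1,0)\in U,\qquad |v|\le1\ \text{on }U.
\end{equation}
This is assumed everywhere except in Theorem~\ref{thm:converse}. Convexity is not required. The class includes:
\begin{itemize}
\item the DDR of \cite{RUIZ-25}, $|v|+b|\omega|\le1$, with or without added bounds on the turn rate $|\omega|$ or the lateral acceleration $|v\omega|$;
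\item the Reeds--Shepp car, also with unequal left and right steering limits;
\item the power-limited robot $v^2+b^2\omega^2\le1$.
\end{itemize}

Put $w=e-p$ and let $w_0=w(0)$ satisfy $|w_0|\le r$. The evader minimizes, and the pursuer maximizes,
\[
t_f=\inf\{t\ge0:|w(t)|>r\}.
\]
A {\em strategy} maps the opponent's trajectories to the player's own, so that the response on $[0,t]$ depends only on the opponent's trajectory on $[0,t]$ \cite{ELLIOTT-72}. Let $V_P$ be the supremum over pursuer strategies of the infimum of $t_f$ over evader trajectories. Let $V_E$ be the infimum over evader strategies of the supremum of $t_f$ over pursuer trajectories. If they agree, their common value is the {\em value} of the game.

In the {\em reduced space} we write $w=xk+yh$ and identify $w$ with $(x,y)$. Then
\begin{equation}
\label{eq:reduced}
\dot x=-\omega y-\dot p\cdot k,\qquad \dot y=v+\omega x-\dot p\cdot h.
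\end{equation}
We also use $\rho=|w|$ and the angle $\gamma\in[0,\pi/2]$ given by $|x|=\rho\sin\gamma$ and $|y|=\rho\cos\gamma$, with $\gamma=0$ at the origin. The evader's displacement is $E(t)=e(t)-e(0)$, and $|E(t)|\le t$.

The game has two reflections. The first changes the signs of $y$, $v$ and $\omega$, and preserves $U$. The second changes the signs of $x$ and $\omega$, and replaces $U$ by
\[
U'=\{(v,-\omega):(v,\omega)\in U\},
\]
which is also reversible. We therefore give formulas for $x,y\ge0$. In the other quadrants they apply to $(|x|,|y|)$, with $U'$ in place of $U$ when $x<0$. The vehicle is {\em left-right symmetric} if $U'=U$.

\section{TERMINAL CONDITIONS}

The usable part of the terminal circle, including its boundary, is
\[
UP=\{w:|w|=r,\ \cos\gamma\ge\mu\}.
\]
It is the set found in \cite{RUIZ-25}, and it does not depend on $U$.

\begin{lemma}
\label{lem:up}
Let $|w_0|=r$ and $y\ge0$. If $w_0\in UP$, the control $(1,0)$ gives $|w_0+E(t)|>r+\mu t$ for all $t>0$. Otherwise, for all small $t>0$,
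\[
\sup\,|w_0+E(t)-\mu t\,w_0/r|<r,
\]
where the supremum is over all evader trajectories.
\end{lemma}

\begin{proof}
In the first case,
\[
|w_0+th|^2=r^2+2rt\cos\gamma+t^2>(r+\mu t)^2.
\]
In the second, the bound on the turn rate gives $E(t)\cdot w_0/r\le t\cos\gamma+O(t^2)$, uniformly over trajectories. The square of the norm in the statement is then at most $r^2-2r(\mu-\cos\gamma)t+O(t^2)$.
\end{proof}

Thus the evader escapes at once from $UP$. From the rest of the circle, the pursuer can bring the state into the open disc.

\section{MOTION STRATEGIES}

The vehicle enters the solution through the support function of its control set,
\[
N(a,\ell)=\max_{(v,\omega)\in U}(av+\ell\omega).
\]
For a reversible vehicle, $N$ is a norm with $N(a,0)=|a|$. For $|a|\le c$, define
\[
G(a,c)=\max\{\ell:N(a,\ell)\le c\}\ge0.
\]
Then $N(a,G(a,c))=c$, and convexity of $N$ gives
\begin{equation}
\label{eq:polar}
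av+\ell\omega\le c\quad\text{if }(v,\omega)\in\conv U,\ 0\le\ell\le G(a,c).
\end{equation}
The function $G(\cdot,1)$ is concave and upper semicontinuous on $[-1,1]$, hence continuous. By homogeneity, $G$ is continuous.

A {\em pair} will mean angles $(\varphi,\beta)$ with $0\le\beta\le\varphi\le\pi/2$. The angle $\varphi$ specifies an escape direction $n(\varphi)=(\sin\varphi,\cos\varphi)$ in the reduced space. The angle $\beta$ is the misalignment with that direction at which the evader stops turning. The cost of the turn is
\begin{equation}
\label{eq:I}
I(\varphi,\beta)=\int_\beta^\varphi G(\cos\psi,\cos\beta)\,d\psi .
\end{equation}

For a unit vector $n$, fixed in the realistic space and expressed in the evader's initial frame, let $S(n,t)=\sup E(t)\cdot n$ over all trajectories. The greatest distance from the pursuer's present position that the evader can reach in time $t$ is
\begin{equation}
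\label{eq:F}
F(w,t)=\sup|w+E(t)|=\max_{|n|=1}\{w\cdot n+S(n,t)\}.
\end{equation}
Let $A(w,t)$ be the set of maximizing directions. The function $S$ is continuous, and $F$ is $1$-Lipschitz in each argument.

\begin{theorem}
\label{thm:main}
Let the vehicle be reversible, $0\le\mu<1$, and $w_0=(x,y)$ with $x,y\ge0$ and $|w_0|\le r$. The game has the value
\begin{equation}
\label{eq:value}
T=\inf_{\substack{0\le\beta\le\varphi\le\pi/2\\ \cos\beta>\mu}}
\frac{r-x\sin\varphi-y\cos\varphi+I(\varphi,\beta)}{\cos\beta-\mu}.
\end{equation}
Equivalently,
\begin{equation}
\label{eq:geometric}
T=\inf\{t\ge0:F(w_0,t)>r+\mu t\}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item One open-loop evader trajectory gives $|w(t)|>r$ for all $t>T$, whatever the pursuer does. If $T>0$, it is the maneuver of Lemma~\ref{lem:support} for a pair attaining (\ref{eq:value}). If $T=0$, it is a straight line.
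\item Against each evader trajectory, the feedback law
\begin{equation}
\label{eq:feedback}
\dot p(t)\in\mu\conv A(w(t),T-t),
\end{equation}
read in the evader's current frame, has a unique solution on $[0,T]$. This solution keeps $|w|\le r$ on $[0,T]$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first constructs the evader's maneuvers and shows that no trajectory advances farther in a given direction. We abbreviate $S(n(\varphi),t)$ to $S(\varphi,t)$. Along a trajectory, $\psi(t)=\varphi-\int_0^t\omega$ is the angle from the heading to $n(\varphi)$, so that $\dot E\cdot n(\varphi)=v\cos\psi$.

\begin{lemma}
\label{lem:support}
For each pair there is a trajectory, called its {\em maneuver}, along which $\psi$ is nonincreasing, $\beta\le\psi\le\varphi$, and
\begin{equation}
\label{eq:maneuver}
E(t)\cdot n(\varphi)\ge t\cos\beta-I(\varphi,\beta)\quad\text{for all }t\ge0.
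\end{equation}
Furthermore, for $0\le\varphi\le\pi/2$,
\begin{equation}
\label{eq:S}
S(\varphi,t)=\max_{0\le\beta\le\varphi}\{t\cos\beta-I(\varphi,\beta)\},
\end{equation}
and $S(\varphi,t)$ is nonincreasing in $\varphi$.
\end{lemma}

\begin{proof}
For $\psi\in(\beta,\varphi]$, choose $(v(\psi),\omega(\psi))\in U$ with
\begin{equation}
\label{eq:control}
v\cos\psi+\omega\,G(\cos\psi,\cos\beta)=\cos\beta .
\end{equation}
Taking the lexicographically largest solution makes the choice Borel measurable. Since $\omega G\ge\cos\beta-\cos\psi$ and $G$ is bounded, $\omega(\psi)$ has a positive lower bound on each compact subset of $(\beta,\varphi]$. The map $\psi\mapsto\int_\psi^\varphi d\psi'/\omega(\psi')$ is therefore locally bi-Lipschitz, and its inverse solves $\dot\psi=-\omega(\psi)$. The maneuver uses these controls, and switches to $(1,0)$ if and when $\psi=\beta$. In both phases,
\[
v\cos\psi=\cos\beta+\dot\psi\,G(\cos\psi,\cos\beta).
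\]
Integrating and using $G\ge0$ gives (\ref{eq:maneuver}).

Now take any trajectory on $[0,t]$. Define $\beta\in[0,\varphi]$ by $\cos\beta=\max_{[0,t]}|\cos\psi|$, and let $t_0$ be the first time at which this maximum is attained. Then $\psi(t_0)$ is $\beta$ or $\pi-\beta$. Applying (\ref{eq:polar}) to $(v,\omega)$ and to $(-v,-\omega)$ gives
\begin{align*}
v\cos\psi&\le\cos\beta+\dot\psi\,G(\cos\psi,\cos\beta),\\
v\cos\psi&\le\cos\beta-\dot\psi\,G(-\cos\psi,\cos\beta).
\end{align*}
On $[t_0,t]$ we use only $v\cos\psi\le\cos\beta$. If $\psi(t_0)=\beta$, integrating the first inequality on $[0,t_0]$ yields $E(t)\cdot n(\varphi)\le t\cos\beta-I(\varphi,\beta)$. If $\psi(t_0)=\pi-\beta$, the second yields
\[
E(t)\cdot n(\varphi)\le t\cos\beta-\int_\beta^{\pi-\varphi}G(\cos\psi,\cos\beta)\,d\psi,
\]
which implies the same bound because $\pi-\varphi\ge\varphi$. This proves (\ref{eq:S}).

Finally, if $\varphi'<\varphi$ and $\beta$ is a maximizer for $\varphi$, the pair $(\varphi',\min\{\beta,\varphi'\})$ shows that $S(\varphi',t)\ge S(\varphi,t)$.
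\end{proof}

If two escape directions were equally good and began with the same control, the evader could postpone its choice and the pursuer could not aim at both. The next lemma shows that the only ties are between mirror images. The reason is that the problem of maximizing $E\cdot n$ becomes convex when $\sin\psi$ is used as the state.

\begin{lemma}
\label{lem:unique}
Let $x,y\ge0$ and $t>0$. Then
\begin{equation}
\label{eq:Fpair}
F(w,t)=\max_{(\varphi,\beta)}\{w\cdot n(\varphi)+t\cos\beta-I(\varphi,\beta)\}.
\end{equation}
All maximizing pairs have the same $\varphi$, and $\varphi\le\gamma$. If $y>0$, then $A(w,t)=\{n(\varphi)\}$. If $y=0$, then $A(w,t)=\{(\sin\varphi,\pm\cos\varphi)\}$. When $\varphi<\pi/2$, each maximizing pair satisfies
\begin{equation}
\label{eq:first}
0\le x\cos\varphi-y\sin\varphi\le G(\cos\varphi,\cos\beta).
\end{equation}
\end{lemma}

\begin{proof}
The direction $n(0)$ gives $y+t$ in (\ref{eq:F}). A direction with negative first coordinate gives less, since $w\cdot n\le y$ and the bounded turn rate forces $S(n,t)<t$. By the first reflection, $S$ is even in the second coordinate of $n$. It thus remains to maximize
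\begin{equation}
\label{eq:sigma}
x\sigma+y\sqrt{1-\sigma^2}+S(\arcsin\sigma,t),\qquad 0\le\sigma\le1.
\end{equation}
Together with (\ref{eq:S}), this gives (\ref{eq:Fpair}).

We claim that the last term of (\ref{eq:sigma}) is strictly midpoint concave. Take $\varphi_0\ne\varphi_1$ in $[0,\pi/2]$. For $i=0,1$, choose a maneuver attaining $S(\varphi_i,t)$, with control $u_i=(v_i,\omega_i)$ and angle $\psi_i$. Define the functions of time
\begin{gather*}
c_i=\cos\psi_i,\qquad \bar\sigma=\tfrac12(\sin\psi_0+\sin\psi_1),\\
\bar c=\sqrt{1-\bar\sigma^2},\qquad \eta=\bar c-\tfrac12(c_0+c_1).
\end{gather*}
Since $0\le\bar\sigma\le\bar\sigma(0)<1$, the function $\bar c$ is bounded away from zero. Strict concavity of $\sqrt{1-\sigma^2}$ gives $\eta\ge0$, with $\eta>0$ near time zero. Hence
\[
(v,\omega)=\frac{\tfrac12c_0u_0+\tfrac12c_1u_1+\eta\,(1,0)}{\bar c}\in\conv U .
\]
The derivative of $\bar\sigma$ is $-\bar c\,\omega$, so $\psi=\arcsin\bar\sigma$ satisfies $\dot\psi=-\omega$. The advance of this control in the direction $n(\psi(0))$ is
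\[
\int_0^t v\bar c=\tfrac12S(\varphi_0,t)+\tfrac12S(\varphi_1,t)+\int_0^t\eta .
\]
The set $\conv U$ is reversible and has the same $N$ as $U$, so by (\ref{eq:S}) it has the same $S$. The claim follows.

The other terms of (\ref{eq:sigma}) are concave. Its maximizer is therefore unique, which gives the description of $A$. Both $w\cdot n(\varphi)=\rho\cos(\gamma-\varphi)$ and $S(\varphi,t)$ are nonincreasing for $\varphi\ge\gamma$, so uniqueness forces $\varphi\le\gamma$. The middle term of (\ref{eq:first}) equals $\rho\sin(\gamma-\varphi)\ge0$. The upper bound says that the right derivative in $\varphi$ of the expression in (\ref{eq:Fpair}) is nonpositive at a maximum.
\end{proof}

The law (\ref{eq:feedback}) aims at a future position of the evader. The third lemma shows that this does not expose the pursuer to an immediate escape.

\begin{lemma}
\label{lem:boundary}
Let $\rho>0$, $t>0$ and $F(w,t)\le\rho+\mu t$. Then $\mu\,n\cdot w/\rho\ge\cos\gamma$ for every $n\in A(w,t)$.
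\end{lemma}

\begin{proof}
We may assume $x,y\ge0$. By Lemma~\ref{lem:unique}, it suffices to treat $n=n(\varphi)$. Let $E$ be a displacement attaining $S(n,t)$, and write $F=F(w,t)$. Since $(w+E)\cdot n=F\ge|w+E|$, we have $w+E=Fn$. A straight run gives $F\ge|w+th|$, and $|E|\le t$. Therefore
\[
2\,w\cdot E=F^2-\rho^2-|E|^2\ge2\rho t\cos\gamma .
\]
With $q=n\cdot w/\rho\le1$, this reads $Fq\ge\rho+t\cos\gamma$. In particular $q>0$, so
\[
\rho+t\cos\gamma\le(\rho+\mu t)q\le\rho+\mu tq,
\]
and $\mu q\ge\cos\gamma$.
\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
{\em The two formulas.} Let $D(\varphi,\beta)\ge0$ be the numerator in (\ref{eq:value}). By (\ref{eq:Fpair}), which extends to $t=0$ by continuity,
\begin{align*}
f(t)&:=F(w_0,t)-r-\mu t\\
&=\max_{(\varphi,\beta)}\{t(\cos\beta-\mu)-D(\varphi,\beta)\}.
\end{align*}
Hence (\ref{eq:value}) and (\ref{eq:geometric}) define the same finite number $T$, and $f$ is convex. If $w_0\in UP$, Lemma~\ref{lem:up} gives $T=0$ and all the assertions. Otherwise $f(t)<0$ for small $t>0$, by Lemma~\ref{lem:up} or by continuity. Then $T>0$, $f(T)=0$, and $f<0$ on $(0,T)$. We assume this from now on.

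{\em The evader's guarantee.} A maximizing pair at $t=T$ defines an affine minorant of $f$ that vanishes at $T$ and is negative on $(0,T)$. It therefore has $\cos\beta>\mu$ and attains (\ref{eq:value}). By (\ref{eq:maneuver}), its maneuver gives, against any pursuer trajectory,
\begin{equation}
\label{eq:guarantee}
(e(t)-p(t))\cdot n(\varphi)\ge r+(t-T)(\cos\beta-\mu),
\end{equation}
where $n(\varphi)$ is held fixed in the realistic space. This proves part 1 and shows that $V_P,V_E\le T$.

{\em The feedback is well defined.} Fix an evader trajectory. As a function of $(t,p)$, the right side of (\ref{eq:feedback}) is bounded and upper semicontinuous, with nonempty compact convex values. Every such inclusion has an absolutely continuous solution on the whole time interval \cite[\S7]{FILIPPOV-88}.

If $n\in A(w,\tau)$ and $\tilde n\in A(\tilde w,\tau)$, adding the two maximality inequalities gives $(w-\tilde w)\cdot(n-\tilde n)\ge0$. This extends to the convex hulls. For two solutions $p$ and $\tilde p$ we have $w-\tilde w=\tilde p-p$, so $|p-\tilde p|$ is nonincreasing. The solution is thus unique on every initial interval. Consequently (\ref{eq:feedback}), followed by standing still after $T$, is a strategy.

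{\em The pursuer's guarantee.} Consider the Lipschitz function
\[
\Phi(t)=F(w(t),T-t)-\mu(T-t),\qquad \Phi(0)=r.
\]
At almost every $t<T$, the functions $x$, $y$ and $\Phi$ are differentiable, (\ref{eq:reduced}) and (\ref{eq:feedback}) hold, and $\dot y=0$ if $y=0$. Fix such a time, reflect so that $x,y\ge0$ at that time, and take a maximizing pair for $F(w(t),T-t)$. By (\ref{eq:maneuver}), the expression in (\ref{eq:Fpair}) for this pair is a lower bound for $F$ at all states and horizons. It is exact at the current ones, so
\[
\dot\Phi=\dot x\sin\varphi+\dot y\cos\varphi-\cos\beta+\mu .
\]
If $y>0$, then $\varphi\le\gamma<\pi/2$ and $\dot p=\mu n(\varphi)$. Using (\ref{eq:reduced}), (\ref{eq:first}) and (\ref{eq:polar}),
\[
\dot\Phi=v\cos\varphi+\omega(x\cos\varphi-y\sin\varphi)-\cos\beta\le0 .
\]
If $y=0$, then $\dot y=0$ and $\dot x=-\mu\sin\varphi$. Since $\beta\le\varphi$,
\begin{equation}
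\label{eq:slide}
\dot\Phi=\mu\cos^2\varphi-\cos\beta\le0 .
\end{equation}
Thus $\Phi\le r$ on $[0,T]$.

At any $t<T$ with $\rho>r$, we now have $F(w,T-t)\le\rho+\mu(T-t)$. At almost all such times, Lemma~\ref{lem:boundary} gives
\[
\dot\rho=(vh-\dot p)\cdot w/\rho\le\cos\gamma-\cos\gamma=0 .
\]
Since $\rho(0)\le r$, the distance never exceeds $r$ on $[0,T]$. This proves part 2 and $V_P=T$.

{\em The other order of play.} Fix an evader strategy and a time $t_1\in(0,T)$, so that $F(w_0,t_1)<r+\mu t_1$. If $|w_0|=r$, the pursuer first moves with velocity $\mu w_0/r$ for a short time; an opening phase is also used in \cite{RUBIO-26}. By Lemma~\ref{lem:up} and continuity, we may restart the clock at a state $w_1$ with $|w_1|<r$ and $F(w_1,t_1)<r+\mu t_1$.

Choose $\Delta>0$ so that both inequalities hold with $r'=r-\mu\Delta$ in place of $r$. By convexity of $F(w_1,\cdot)$, the time (\ref{eq:geometric}) for $w_1$ and $r'$ is at least $t_1$. Let $\tilde p$ be the response (\ref{eq:feedback}) for these data, and set
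\begin{equation}
\label{eq:delay}
p(t)=\tilde p(\max\{t-\Delta,0\}).
\end{equation}
Then $|p-\tilde p|\le\mu\Delta$, so $|e-p|\le r$ on $[0,t_1]$. The restriction of $p$ to $[0,t+\Delta]$ depends only on the evader's trajectory on $[0,t]$. A play consistent with (\ref{eq:delay}) and with the evader's strategy can therefore be built on successive intervals of length $\Delta$. Hence $V_E\ge t_1$, and letting $t_1\to T$ finishes the proof.
\end{proof}

Against the evader's optimal maneuver, (\ref{eq:guarantee}) is strict at $t=T$ unless the pursuer moves along $n(\varphi)$ at full speed throughout $[0,T]$. In optimal play the pursuer's path is thus a straight line, for every reversible vehicle. The proof also gives two extensions.

\begin{corollary}
\label{cor:dim}
Let $U$ be reversible and left-right symmetric. Consider the game in $\mathbb{R}^d$, $d\ge2$, with a detection ball of radius $r$ and an evader satisfying $\dot e=vh$, $|h|=1$ and $(v,|\dot h|)\in U$. Its value is (\ref{eq:value}) evaluated at $(x,|y|)$, where $y=w_0\cdot h$ and $x=|w_0-yh|$.
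\end{corollary}

\begin{proof}
The evader performs its maneuver in a plane parallel to $h$ and $w_0$, and (\ref{eq:guarantee}) is unchanged.

For the pursuer, write $w=xk+yh$ with $x\ge0$ and a unit vector $k\perp h$. Define $A$ by maximizing $w\cdot n+S(\arccos|n\cdot h|,t)$ over the unit sphere. By Lemma~\ref{lem:unique}, the maximum is the planar $F$, and $A$ is the planar set placed in the span of $k$ and $h$. When $x=0$ we have $\varphi=0$, so the choice of $k$ is irrelevant.

Where $x>0$, equations (\ref{eq:reduced}) hold with $\omega=\dot h\cdot k$, and $(v,\omega)\in\conv U$ by symmetry. Where $x=0$, the equation for $\dot y$ holds and $\dot x$ drops out of $\dot\Phi$. The rest of the proof, including Lemma~\ref{lem:up}, applies as written.
\end{proof}

\begin{corollary}
\label{cor:delay}
Suppose the pursuer has a reaction delay $\Delta>0$: it is at rest on $[0,\Delta]$, and $p(t)$ depends only on the evader's trajectory up to $t-\Delta$. If $|w_0|\le r-\Delta$, both players can guarantee the time $T'$ given by (\ref{eq:value}) with $r-\mu\Delta$ in place of $r$.
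\end{corollary}

\begin{proof}
The pursuer uses (\ref{eq:delay}). Since $F(w_0,t)\le|w_0|+t$, we have $T'\ge\Delta$. By any time $t>T'$, the pursuer has therefore moved at most $\mu(t-\Delta)$. The maneuver for radius $r-\mu\Delta$ then satisfies (\ref{eq:guarantee}) with $T'$ in place of $T$.
\end{proof}

\section{CHARACTERIZATION OF THE SOLUTION}

Table~\ref{tab:vehicles} lists $G$ for three vehicles. For the DDR, the value is
\begin{equation}
\label{eq:ddr}
T=\inf\frac{r-|x|\sin\varphi-|y|\cos\varphi+b(\varphi-\beta)\cos\beta}{\cos\beta-\mu},
\end{equation}
over the pairs with $\cos\beta>\mu$. Equation (\ref{eq:control}) selects a rotation in place through $\varphi-\beta$, which is followed by a translation. These are the plays of \cite{RUIZ-25}. The assumption $r>b$ made there is not needed.

For the Reeds--Shepp car with curvature bound $\kappa$,
\[
\kappa I(\varphi,\beta)=(\varphi-\beta)\cos\beta-\sin\varphi+\sin\beta .
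\]
Its maneuver is an arc of maximal curvature followed by a line, so an optimal escape needs no cusp.

\begin{table}[t]
\caption{Three reversible vehicles}
\label{tab:vehicles}
\centering
\begin{tabular}{c|c|c}
Vehicle & $U$ & $G(a,c)$\\ \hline
DDR & $|v|+b|\omega|\le1$ & $bc$\\
Reeds--Shepp car & $|v|\le1,\ |\omega|\le\kappa|v|$ & $(c-|a|)/\kappa$\\
Power-limited & $v^2+b^2\omega^2\le1$ & $b\sqrt{c^2-a^2}$
\end{tabular}
\end{table}

For every reversible vehicle, the line $y=0$ is a Dispersal Surface, where a maneuver and its reversed mirror image are equally good. The pursuer does not have to guess between them. On this line, (\ref{eq:feedback}) prescribes the lateral velocity $\mu\sin\varphi$, and the longitudinal velocity is determined by the unique solution of the inclusion. By (\ref{eq:slide}), the evader gains nothing by keeping the state there.

The Transition Surface depends on the vehicle only through the length
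\[
b_U=G(1,1)=\max\{\ell:v+\ell\omega\le1\text{ on }U\}.
\]
For $x,y\ge0$ and $w_0\notin UP$, let $T_s$ be the positive root of
\[
x^2+(y+t)^2=(r+\mu t)^2 .
\]
A straight run guarantees the time $T_s$. It guarantees no less, because a pursuer heading for the run's end point keeps the evader in range until then, by convexity of the norm.

\begin{proposition}
\label{prop:straight}
Let $x,y\ge0$, $|w_0|\le r$ and $w_0\notin UP$. Then $T=T_s$ if and only if
\begin{equation}
\label{eq:transition}
xT_s\le b_U\,(y+T_s).
\end{equation}
\end{proposition}

\begin{proof}
Put $t=T_s$, $\tan\varphi_s=x/(y+t)$ and $\ell=t\tan\varphi_s$, so that (\ref{eq:transition}) reads $\ell\le b_U$. If $T=t$, then $(\varphi_s,\varphi_s)$ is a maximizing pair for $F(w_0,t)$. Inequality (\ref{eq:first}) gives $t\sin\varphi_s\le b_U\cos\varphi_s$, as required.

Conversely, if $\ell\le b_U$, then $v\le1-\ell\omega$ on $U$. Along any maneuver, $v\cos\psi\le\cos\psi+\ell\dot\psi\cos\psi$ and $\psi$ is nonincreasing. Hence
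\begin{align*}
E(t)\cdot n(\varphi)&\le t\cos\psi(t)+\ell\sin\psi(t)-\ell\sin\varphi\\
&\le|(\ell,t)|-\ell\sin\varphi .
\end{align*}
It follows that $F(w_0,t)\le|(x-\ell,y)|+|(\ell,t)|$. Both vectors are nonnegative multiples of $n(\varphi_s)$, so the right side equals $|(x,y+t)|=r+\mu t$. Since $F(w_0,\tau)>r+\mu\tau$ for all $\tau>T$, we obtain $t\le T$. The straight run gives $T\le t$.
\end{proof}

For the DDR, $b_U=b$, and equality in (\ref{eq:transition}) is the switching condition $T_s=b\cot\varphi_s$ of \cite{RUIZ-25}. For the other two vehicles in Table~\ref{tab:vehicles}, $b_U=0$. Outside $UP$, a straight run is optimal for them only when $x=0$.

We now examine the limits of the result. The time (\ref{eq:geometric}) makes sense for any vehicle and is always an upper bound for the value. For the Dubins car, the solution is known to change its structure when $\mu>1/2$ \cite{BRAUN-24}. The next theorem shows that the bound fails to be exact for a broad class of vehicles that are slower in reverse.

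\begin{theorem}
\label{thm:converse}
Let $U$ be compact and left-right symmetric, with $\conv U$ a polygon or a segment. Suppose that $U$ contains $(1,0)$ and a point with $\omega\ne0$, and that $-\nu\le v\le1$ on $U$ for some $\nu\in[0,1)$. Then there is a state $w^*$ with the following property. For each $r>|w^*|$ and all $\mu$ close enough to $1$, the evader can guarantee from $w^*$ a time strictly smaller than (\ref{eq:geometric}).
\end{theorem}

\begin{proof}
For $|a|\le1$, let $g(a)$ be the minimum of $(1-av)/\omega$ over the vertices of $\conv U$ with $\omega>0$. This function is piecewise linear and positive on $[-1,1)$, and $av+|\omega|g(a)\le1$ on $U$. For $|\varphi|\le\pi$, put
\begin{gather*}
J(\varphi)=\int_0^{|\varphi|}g(\cos\psi)\,d\psi,\\
M(w)=\max_{|\varphi|\le\pi}\{w\cdot n(\varphi)-J(\varphi)\}\le|w| .
\end{gather*}

{\em The limit of (\ref{eq:geometric}).} Turning toward $n(\varphi)$ with a minimizing vertex and then going straight gives $E(t)\cdot n(\varphi)\ge t-J(\varphi)$, as in Lemma~\ref{lem:support}. Hence $F(w,t)\ge t+M(w)$, and the evader can escape from $w$ within time
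\begin{equation}
\label{eq:margin}
\max\{0,r-M(w)\}/(1-\mu).
\end{equation}
For an arbitrary trajectory, let $\beta$ be the least unsigned angle between $h$ and $n(\varphi)$ during $[0,t]$. Then $E(t)\cdot n(\varphi)$ is at most $t-J(\varphi)+J(\beta)$, and also at most $t\max\{\nu,\cos\beta\}$. Use the first bound when $\beta\le\varepsilon$ and the second when $\beta>\varepsilon$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $F(w,t)-t\to M(w)$.

For $|w|<r$, the time $T$ in (\ref{eq:geometric}) is at least $(r-|w|)/(1-\mu)$, and $F(w,T)=r+\mu T$. Therefore
\begin{equation}
\label{eq:limit}
(1-\mu)T\to r-M(w)>0\qquad\text{as }\mu\to1.
\end{equation}

{\em The minimizer of $M$.} The function $M$ is convex, coercive and even in $x$. At a minimizer, $0$ lies in the convex hull of the maximizing directions. The direction $n(\pi)$ is never maximizing, because $g(-1)>0$ gives $-J$ a convex corner there as a function on the circle.

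The set of minimizers has no interior, since $M$ has a subgradient of length one at each point. If it were a nondegenerate segment, symmetry would make it perpendicular to the $y$-axis or contained in it. At its inner points, the maximizing directions would be exactly its two unit normals. The first case requires $n(\pi)$, which is excluded. In the second, stationarity at $\varphi=\pi/2$ gives $y=-g(0)$, which holds at only one point.

So $M$ has a unique minimizer $w^*=(0,-L)$. Some $\varphi^*\in[\pi/2,\pi)$ is maximizing there, and stationarity gives $L\sin\varphi^*=g(\cos\varphi^*)$. In particular $L>0$.

{\em A better strategy.} Suppose that $v^2+L^2\omega^2\le1$ on $U$. Then $g(\cos\psi)\ge L\sin\psi$ on $[0,\pi]$, so $-L\cos\varphi-J(\varphi)$ is nonincreasing on that interval. Being maximal at $\varphi^*$, it is constant on $[0,\pi/2]$. This means that $g(a)=L\sqrt{1-a^2}$ on $[0,1]$, which contradicts piecewise linearity.

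Hence some control has $|(L\omega,v)|>1$. Under this control, the velocity (\ref{eq:reduced}) at $w^*$ is $(L\omega,v)$ minus a vector of length at most one. If the evader holds it for a small fixed time $\varepsilon$, the state ends at a distance from $w^*$ that is bounded below, uniformly in $\mu$ and in the pursuer's motion. At that moment $M\ge M(w^*)+\eta$ for a fixed $\eta>0$. By (\ref{eq:margin}), the evader escapes by time
\[
\varepsilon+\max\{0,r-M(w^*)-\eta\}/(1-\mu).
\]
By (\ref{eq:limit}), this is smaller than $T$ for $\mu$ near $1$.
\end{proof}

For example, consider a DDR whose wheel speeds range over $[-\nu,1]$, with $0\le\nu\le1$. By Theorems~\ref{thm:main} and~\ref{thm:converse}, the time (\ref{eq:geometric}) is the value for all $\mu$, $r$ and $w_0$ if and only if $\nu=1$.

The description also fails for two pursuers, when the evader must be outside both discs at once. Let $T_2$ be the infimum of the times $t$ at which the evader can be farther than $r+\mu t$ from both initial pursuer positions. For an omnidirectional evader, $T_2$ is the value \cite{RUBIO-26}.

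\begin{proposition}
\label{prop:two}
Let the evader be a DDR, and let two pursuers start at $e\pm Lh$ with $\pi b<L<r$. For $\mu$ close enough to $1$, the evader can guarantee a time strictly smaller than $T_2$.
\end{proposition}

\begin{proof}
Let $E(t)$ make an angle $\varphi\in[0,\pi/2]$ with the initial heading line. By (\ref{eq:S}) and $\beta\cos\beta\le\sin\beta$, we have $|E(t)|^2\le(t-b\varphi)^2+b^2$. As $t\to\infty$, the evader's distance to the nearer initial pursuer position is thus at most
\[
t-b\varphi-L\cos\varphi+o(1)\le t-\pi b/2+o(1),
\]
uniformly in $\varphi$. The last step uses concavity of $b\varphi+L\cos\varphi$. Since $T_2\ge(r-L)/(1-\mu)$, it follows that
\[
\liminf_{\mu\to1}\,(1-\mu)T_2\ge r+\pi b/2 .
\]

Now let the evader rotate in place. In time $\pi b$ its heading turns by $\pi$. Each pursuer moves less than $L$ in that time, so the line through the pursuers turns by less than $\pi/2$. At some instant, the heading is therefore perpendicular to that line, and both pursuers have the same coordinate $y$. The evader then translates forward if $y\ge0$ and backward otherwise. It escapes by time $\pi b+r/(1-\mu)$, which is less than $T_2$ for $\mu$ near $1$.
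\end{proof}

\section{NUMERICAL EXAMPLE}

We evaluate the formulas with the parameters of the simulation in \cite{RUIZ-25}: top speed $1$\,m/s, $\mu=0.6$, $b=1$\,m and $r=2$\,m. The DDR play with terminal angle $\beta=0.3$ meets the Dispersal Surface at $x\approx1.5445$\,m. From that state, (\ref{eq:ddr}) gives $\varphi\approx0.904$ and $T\approx3.84$\,s, which agrees with the duration reported there. The robot rotates for about $0.60$\,s and then translates. A straight run would take $T_s\approx4.33$\,s. From the same state, a Reeds--Shepp car with turning radius $1$\,m has $\beta=0$, $\varphi\approx1.167$ and $T\approx2.07$\,s.

\section{CONCLUSIONS}

We determined the value of the escape game against one slower omnidirectional disc for every reversible vehicle in the sense of (\ref{eq:rev}), and we proved the optimality of explicit strategies at every initial state. The evader needs to observe the pursuer only once. The pursuer follows a single feedback law, which also covers the Dispersal Surface and the boundary of the disc. For the DDR, this establishes the optimality of the plays found in \cite{RUIZ-25}. Theorem~\ref{thm:converse} and Proposition~\ref{prop:two} show that a slower reverse gear or a second pursuer can let the evader beat the geometric bound by reacting to its opponents. We have not determined the exact values in those settings, nor for vehicles that reach their top speed only while turning.

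\end{document}
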